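# Optimal convergence rates for Gaussian halfspace learning: The limits of length-direction decoupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kohler et al. (2019) proved that a variant of Batch Normalization converges exponentially fast to a critical point of a non-convex halfspace loss with Gaussian inputs. We determine how far this rate can be improved. When the input moments are known, the best guarantee on the gradient norm after $T$ oracle calls is $\exp(-\Theta(T^2\log T))$. The lower bound holds in every dimension, for nondecreasing losses, and against randomized methods that may measure arbitrary linear functionals of the loss. It is attained by a randomized search for the length of the weight vector. Such a search needs its randomness: the optimal rate of a deterministic one is $\exp(-\Theta(T^2))$. The same two rates are optimal for finding an approximate zero of a bounded analytic function.

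## 1 INTRODUCTION

Batch Normalization (Ioffe and Szegedy, 2015) treats the length and the direction of a weight vector as separate parameters. Kohler et al. (2019) identified a setting in which this separation leads to a fast algorithm. For learning halfspaces with Gaussian inputs, a least squares problem supplies the direction, whatever the loss, and bisection supplies the length. Their method, GDNP, reaches an $\epsilon$-critical point with $O(\log^2(1/\epsilon))$ gradient computations.

No lower bound accompanies this result. Running the bisection only once removes one logarithm, and known results in one dimension suggest that the other must stay. We show that the true complexity is slightly below the square root of that remaining logarithm.

### 1.1 Related work

**Normalization and Gaussian inputs.** The alignment with least squares goes back to Brillinger (1982). Erdogdu et al. (2016) use it to fit generalized linear models by one linear solve and one scalar root search. Newton-type methods solve the scalar problem quickly near a simple root, but this gives no uniform guarantee over non-convex losses. Later analyses of normalization, such as Cai et al. (2019) and Dukler et al. (2020), prove linear rates for particular algorithms.

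**Critical points in one dimension.** Chewi et al. (2023) showed that $\Theta(\log(1/\epsilon))$ evaluations of value and derivative are necessary and sufficient for smooth univariate functions. Zhou and Suzuki (2026) extended this to every finite order of smoothness. In both results, randomness does not help. These are the closest results to ours, and our deterministic algorithm is their combination of bisection and interpolation, with a growing degree. Their lower bounds hide a compactly supported bump, so that each query has only a few possible answers. Gaussian objectives are analytic away from the origin, which rules out such constructions.

**Zero finding.** Bisection is optimal for locating a zero of a $C^\infty$ function, even given arbitrary linear information (Sikorski, 1982). On average over integrated Wiener measures, $\Theta(\log\log(1/\epsilon))$ evaluations are needed (Novak et al., 1995). Polynomial solvers accelerate bisection by applying Schröder's form of Newton's step to clusters of roots (Sagraloff and Mehlhorn, 2016; Becker et al., 2018). We borrow that idea, and we estimate logarithmic derivatives by finite differences as in Louis and Vempala (2016). We are not aware of earlier matching worst-case bounds for the residual of a bounded analytic function.

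### 1.2 Contribution and organization

We study the following question.

> *How fast can any method find a critical point of a Gaussian halfspace objective, and can length-direction decoupling attain that speed?*

Table 1 gives the answer. Decoupling is optimal, provided that the search for the length is randomized.

| Method | Oracle calls | Reference |
|---|---|---|
| GDNP | $O(\Lambda^2)$ | Kohler et al. (2019) |
| Least squares, then binary search | $O(\Lambda)$ | Erdogdu et al. (2016) with Chewi et al. (2023) |
| Best deterministic length search | $\Theta(\sqrt{\Lambda})$ | Theorems 1 and 4 |
| Randomized length search | $O(\sqrt{\Lambda/\log\Lambda})$ | Theorem 1 |
| Any method | $\Omega(\sqrt{\Lambda/\log\Lambda})$ | Theorem 3 |

*Table 1: Cost of an $\epsilon$-critical point when the input moments are known. Here $\Lambda=\log(1/\epsilon)$.*

Section 3 presents the algorithms. Section 4 constructs a random polynomial whose real root resists arbitrary linear measurements. Section 5 turns polynomials into losses and derives the lower bounds. Proofs are in the appendix.

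## 2 BACKGROUND

### 2.1 Assumptions on data and loss

For an input $\mathbf x\in\mathbb R^d$ with label $y\in\{\pm1\}$, let $\mathbf z=-y\mathbf x$. The objective is
$$f(\mathbf w)=\mathbb E\,\varphi(\mathbf z^\top\mathbf w).$$

**Assumption 1** [Data]. $\mathbf z\sim\mathcal N(\mathbf u,\Sigma)$, where $\mathbf u\ne0$ and $\Sigma\succ0$ are known.

**Assumption 2** [Loss]. $\varphi\in C^\infty(\mathbb R)$ satisfies $\varphi\ge0$, $\varphi(0)\le1$, $|\varphi'|\le1$ and $|\varphi''|\le1$.

The constant $1$ is a normalization. We do not assume that a critical point exists. We call $\mathbf w$ *$\epsilon$-critical* if $\|\nabla f(\mathbf w)\|_{\Sigma^{-1}}\le\epsilon$. Using another fixed norm changes $\epsilon$ by a constant factor.

Put $m=\|\mathbf u\|_{\Sigma^{-1}}$. Throughout, the positive constants $c,C$, the constants in asymptotic notation, and the meaning of "large" and "small" depend only on $m$. In particular, they do not depend on $d$.

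### 2.2 Length and direction

After a linear change of variables we may assume $\Sigma=\mathbf I$ and $\mathbf u=-m\mathbf e_1$. The line $\mathbb R\mathbf e_1$ is then the least squares line, spanned in the original coordinates by $\mathbf S^{-1}\mathbf u$ with $\mathbf S=\Sigma+\mathbf u\mathbf u^\top$.

Let $\gamma$ be the standard normal density and let $s=z_1\sim\mathcal N(-m,1)$. The other coordinates of $\mathbf z$ are centered and independent of $s$. Hence, with $F(g):=f(g\mathbf e_1)=\mathbb E\,\varphi(gs)$,
$$\nabla f(g\mathbf e_1)=F'(g)\,\mathbf e_1,\qquad F'(g)=\mathbb E[s\,\varphi'(gs)],\qquad |F''|\le1+m^2. \tag{1}$$

### 2.3 Oracle model

An *oracle call* at $\mathbf w$ returns $f(\mathbf w)$ and $\nabla f(\mathbf w)$ exactly. Methods are adaptive and measurable. A *length search* is a method whose calls and output lie on $\mathbb R\mathbf e_1$.

A *linear measurement* returns $\ell(\varphi)$ for any chosen real linear functional $\ell$ on smooth Lipschitz functions. The objective depends on $\mathbf w$ only through $\mathbf u^\top\mathbf w$ and $\|\mathbf w\|^2$, and it is linear in $\varphi$. By the chain rule, three measurements therefore simulate an oracle call, and $(p+1)(p+2)/2$ measurements give all derivatives up to order $p$. At $\mathbf w=0$, one measures derivatives of $\varphi$ at $0$ instead.

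We count accesses to the loss. The moments, which GDNP also uses, are free. If products with $\mathbf S$ are charged, conjugate gradients finds the direction with at most $d$ of them, independently of $\epsilon$. For large $d$ that linear solve can dominate the running time, and our bounds do not concern it.

## 3 SEARCHING FOR THE LENGTH

### 3.1 Global characterization of the objective

Besides fixing the direction, Gaussian inputs make the length problem analytic, uniformly over all losses and all scales.

**Lemma 1.** There is a constant $B$ such that $F'$ extends holomorphically from $(0,\infty)$ to the sector $|\arg g|<\pi/6$, where $|F'|\le B-1$.

### 3.2 Reduction to the unit interval

If $|F'(0)|\le\epsilon$, we are done. Otherwise we may assume $F'(0)<-\epsilon$, since reflecting $g$ amounts to reflecting $\varphi$. Let $G(g)=F(g)+\epsilon g/2$.

Call $[g_1,g_2]$ a *bracket* if $G'(g_1)<0$ and either $G'(g_2)\ge0$ or $G(g_2)\ge G(g_1)$. A bracket contains a zero of $G'$. One call splits it at any interior point $g$: the left part is a bracket if $G'(g)\ge0$ or $G(g)\ge G(g_1)$, and otherwise the right part is.

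By (1), $G'<0$ on $[0,\epsilon/(2+2m^2)]$. Also $G(2/\epsilon)\ge1\ge G(0)$. Thus $[\epsilon/(2+2m^2),\,2/\epsilon]$ is a bracket. Bisecting $\log g$ with $O(\log\Lambda)$ calls gives a bracket with $\log(g_2/g_1)\le1/24$. Set
$$H(t)=G'\big(g_1(g_2/g_1)^t\big)/B,\qquad \eta=\epsilon/(2B).$$

By Lemma 1, $H$ is holomorphic near the disc $|t|\le12$ and bounded there by $1$. Every real $t$ with $|H(t)|\le\eta$ yields an $\epsilon$-critical point. From now on we describe brackets in the variable $t$.

### 3.3 Convergence result

Seen from a distance, a tight cluster of $k$ zeros around $c_*$ gives $H'(x)/H(x)\approx k/(x-c_*)$. Two such values determine $c_*$ without knowledge of $k$. A single zero very close to $x$ spoils the approximation, so we choose $x$ at random.

**Algorithm 1** [Length search]. The input is an integer $N\ge2$. Put $J=\lceil(\log(2/\eta)/\log N)^{1/2}\rceil$ and $I_0=[0,1]$. Stop whenever a point with $|H|\le\eta$ is seen, including $t=0$.

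For $j=0,\dots,J-1$, cut $I_j=[\alpha,\alpha+r]$ into $N$ equal cells and do the following.

1. Draw $x_1\in[\alpha-2r,\alpha-r]$ and $x_2\in[\alpha+2r,\alpha+3r]$ uniformly. Compute
$$D_i=\frac{H(x_i+\eta^2)-H(x_i)}{\eta^2H(x_i)},\qquad \hat c=\frac{x_1D_1-x_2D_2}{D_1-D_2}.$$
Project $\hat c$ onto $I_j$. If $D_1=D_2$, take $\hat c=\alpha$.
2. Let $K$ be the union of a cell containing $\hat c$ and its adjacent cells. Split $I_j$ at the endpoints of $K$ and keep a piece that is a bracket.
3. Use binary search over cell endpoints until the bracket is a single cell $I_{j+1}$.

Finally, interpolate $H$ at $J+1$ points of $I_J$ by a polynomial $p$ of degree at most $J$. Return a minimizer of $|p|$ on $I_J$.

**Theorem 1** [Convergence rate of the length search]. Suppose Assumptions 1 and 2 hold and $\epsilon$ is small. Both of the following methods always return an $\epsilon$-critical point.

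(a) With $N=2$ and steps 1 and 2 omitted, the method is deterministic and makes $O(\sqrt\Lambda)$ calls.

(b) With $N=\lceil\Lambda^{1/5}\rceil$, the method makes $O(\sqrt{\Lambda/\log\Lambda})$ calls in expectation.

By Markov's inequality, a budget of $T$ calls gives gradient norm $\exp(-cT^2\log T)$ with probability at least $9/10$.

## 4 RANDOM POLYNOMIALS

To prepare the lower bound, we hide the root of a polynomial. Since an exact measurement carries infinitely many bits, counting possible answers is of no use. We instead perturb $(y-a)^n$ at $n$ separated scales, so that each measurement uses up only one scale.

Let $n$ be large and odd, and put
$$q=n^{-30},\qquad \tau=n^{-16},\qquad \rho_j=q^j,\qquad \sigma_j=\rho_1\cdots\rho_j,\qquad\sigma_0=1.$$
Let $B_j=[1,1+\tau]$ for even $j$ and $B_j=[0,\tau]$ for odd $j$. Draw $a\in[1/4,3/4]$ and $\xi_j\in B_j$ independently and uniformly, and define
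$$P(y)=\sum_{j=0}^{n-1}\sigma_j\,\xi_j\,\partial_a^j(y-a)^n. \tag{2}$$
We write $\|P\|_1$ for the sum of the absolute values of the coefficients of $P$.

**Theorem 2** [A hidden root].

(a) Every realization satisfies $\|P\|_1\le3^n$ and $P(y)/(y-a)^n\ge1/2$ for all real $y\ne a$.

(b) If $\hat a$ is computed, possibly with randomness, from at most $n-1$ adaptive linear measurements of $P$, then $\Pr(|\hat a-a|<q^n)\le7/n$.

For comparison, $n+1$ measurements determine $P$, and hence $a$, exactly.

The proof associates a Wronskian with the first $t$ measurements. Unless $a$ is close to a zero of one of the Wronskians so far, a small shift of $a$ can be absorbed by $\xi_0,\dots,\xi_{t-1}$ without changing any answer. The method then knows too little about $a$ to place a zero of the next Wronskian close to it.

## 5 LEARNING HALFSPACES

### 5.1 Which objectives can occur

Let $Y(g)=e^{-1/g}$ for $g>0$ and $Y(g)=0$ for $g\le0$. Define
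$$b(x)=\exp\Big(-\frac1{2x^2}+\frac mx\Big),\qquad b(0)=0.$$
Call a smooth function *flat* if it and each of its derivatives are bounded and vanish at $0$. The function $b$ is flat.

**Lemma 2** [Exact representation].

(a) For $g\ge0$, we have $\mathbb E\,b(gs)=Y(g)$ and $\mathbb E[s\,b(gs)]=-mY(g)$.

(b) There is a flat function $\tilde b$ with $\mathbb E\,\tilde b(gs)=Y(g)$ for all real $g$.

Since $Y(g/k)=Y(g)^k$, constants and dilates of these functions produce every polynomial in $Y(g)$, with no approximation error.

### 5.2 Lower bound for all methods

**Theorem 3** [Optimality of decoupling]. Fix any distribution satisfying Assumption 1 and let $T$ be large. There is a random nondecreasing loss satisfying Assumption 2 with the following property. For every randomized method that makes at most $T$ linear measurements, the output $\hat{\mathbf w}\in\mathbb R^d$ obeys
$$\Pr\big(\|\nabla f(\hat{\mathbf w})\|_{\Sigma^{-1}}\le T^{-32T^2}\big)\le7/T.$$

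Together with Theorem 1(b), this shows that the randomized oracle complexity is
$$\Theta\left(\sqrt{\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}}\right).$$
Calls away from the least squares line, and derivatives of any fixed order, can save only a constant factor. The hard losses also meet the assumption of Kohler et al. that the gradient norm attains its minimum on each line through the origin.

### 5.3 Lower bound for deterministic searches

**Theorem 4** [Randomness is needed]. Fix any distribution satisfying Assumption 1. For every deterministic length search with at most $T\ge1$ calls, there is a loss satisfying Assumption 2 on which the output has gradient norm at least $\exp(-CT^2)$.

For $d=1$, every method based on oracle calls is a length search, so the separation covers all deterministic methods of this kind. The proofs also settle a problem that does not involve learning.

**Corollary 1** [Analytic zero finding]. Consider functions $H$ that are holomorphic near $|t|\le12$, bounded there by $1$, and real on the real axis, with $H(0)<0<H(1)$. Finding a real $t$ with $|H(t)|\le\epsilon$ from values at real points takes $\Theta(\sqrt\Lambda)$ evaluations deterministically and $\Theta(\sqrt{\Lambda/\log\Lambda})$ with randomness.

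## 6 CONCLUSION

With known moments and an exact oracle, the exponential rate for Gaussian halfspace learning can be improved to $\exp(-\Theta(T^2\log T))$ and no further. Fixing the least squares direction loses nothing, whereas searching for the length deterministically loses the factor $\log T$ in the exponent. We have not determined whether, for $d\ge2$, a deterministic method can recover that factor through calls away from the line.

# Appendix

## A LENGTH SEARCH ANALYSIS

### A.1 Proof of Lemma 1

For $g>0$, substituting $x=gs$ in (1) gives
$$F'(g)=g^{-2}\int x\,\varphi'(x)\,\gamma(x/g+m)\,dx.$$
In the sector, $\operatorname{Re}(g^{-2})\ge|g|^{-2}/2$, so
$$|\gamma(x/g+m)|\le\exp\Big(-\frac{x^2}{4|g|^2}+\frac{m|x|}{|g|}\Big).$$
The integral converges locally uniformly and is therefore holomorphic. Moreover, $|F'(g)|\le\int|x|e^{-x^2/4+m|x|}dx=:B-1$. ∎

### A.2 Correctness and the deterministic rate

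Let $r_j=N^{-j}$ be the length of $I_j$. Cauchy's estimate gives $|H^{(J+1)}|\le(J+1)!$ on $[0,1]$. By the interpolation remainder formula,
$$|H-p|\le r_J^{J+1}\le N^{-J^2}\le\eta/2\quad\text{on }I_J.$$
Since $I_J$ contains a zero of $H$, the returned point has $|p|\le\eta/2$ and hence $|H|\le\eta$. This proves correctness of both methods. For $N=2$ the cost is $O(J+\log\Lambda)=O(\sqrt\Lambda)$, which is Theorem 1(a).

### A.3 The randomized rate

**Preliminaries.** We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α). If $H$ is holomorphic and $|H(z)/H(0)|<e^M$ on $|z|\le R$, with $M>1$, then
$$\Big|\frac{H'(x)}{H(x)}-\sum_z\frac1{x-z}\Big|\le\frac{AM}{R}\qquad(|x|\le R/4).$$
Here $A$ is an absolute constant, and the sum runs over the zeros with $|z|\le R/2$, with multiplicity.

We may assume $|H(0)|>\eta$. Let $Z$ be the multiset of zeros in $|z|\le6$. Jensen's formula gives $|Z|\le C\Lambda$. Also $|H''|\le1$ on $[-4,4]$, so $D_i$ is within $\eta$ of $H'(x_i)/H(x_i)$ unless the method stops. Since $|x_i|\le3$,
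$$\Big|D_i-\sum_{z\in Z}\frac1{x_i-z}\Big|\le C\Lambda. \tag{3}$$

**Cheap and thinning rounds.** Let $k_j$ count the points of $Z$ within distance $r_j$ of $I_j$. Then $C\Lambda\ge k_0\ge k_1\ge\dots\ge1$.

We consider the rounds $j\ge7$ for which $I_{j+2}$ is eventually constructed. This excludes at most nine rounds. Every round costs $O(\log N)$ calls. Call round $j$ *cheap* if step 2 keeps $K$, in which case it costs $O(1)$. Call it *thinning* if
$$k_{j+2}\le(1-N^{-2})k_{j-7}.$$
By monotonicity, each residue class modulo $9$ contains at most $N^2\log k_0$ thinning rounds. There are thus $O(N^2\log\Lambda)$ in total.

**Other rounds are unlikely.** We show that round $j$ is considered, but is neither cheap nor thinning, with probability $O(\log\Lambda/N)$. Condition on the history up to the construction of $I_j$, and write $r=r_j$.

The zeros counted by $k_{j+2}$ lie in a closed disc of radius $2r_{j+2}$ centered in $I_j$. If no such disc contains more than $(1-N^{-2})k_{j-7}$ zeros, the round is thinning. Otherwise fix one that does, with center $c_*$ and $k\ge1$ zeros. Note that $r\le|x_i-c_*|\le3r$. We split $Z$ into three groups.

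*Zeros in the disc.* Their contribution to the sum in (3) differs from $k/(x_i-c_*)$ by at most $4k/(N^2r)$.

*Zeros not counted by $k_{j-7}$.* They are at distance at least $N^7r/2$ from $x_i$. Since $\Lambda\le N^5$ and $r\le N^{-7}$, their contribution and the right side of (3) total at most $C/(N^2r)$.

*The remaining zeros.* Their number $n_0$ is at most $2k/N^2$. Suppose $n_0\ge1$. Each satisfies $\Pr(r/|x_i-z|>v)\le2/v$ for all $v>0$. Truncating the terms $r/|x_i-z|$ at $n_0N$ therefore changes their sum with probability at most $2/N$. Each truncated term has mean at most $2+2\log(n_0N)=O(\log\Lambda)$. By Markov's inequality, this group contributes at most $k/(100Nr)$, except with probability $O(\log\Lambda/N)$.

Outside the two exceptional events, and for large $N$, we conclude that
$$(x_i-c_*)D_i=k(1+e_i),\qquad |e_i|\le\frac1{12N},\qquad i=1,2.$$
In particular $D_1<0<D_2$ and $|D_i|\ge k/(6r)$. Hence
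$$|\hat c-c_*|\le\frac{k|e_1-e_2|}{|D_1-D_2|}\le\frac r{2N}.$$

Every piece other than $K$ is at distance at least $r/N$ from $\hat c$. Its distance from $c_*$ is thus at least $r/(2N)>3r_{j+2}$. If the round is not cheap, $k_{j+2}$ therefore counts no zero in the disc, and the round is thinning.

**Combined bound.** The expected number of calls is
$$O(\log\Lambda+J)+O(\log N)\Big(9+N^2\log\Lambda+\frac{J\log\Lambda}{N}\Big).$$
Since $N=\lceil\Lambda^{1/5}\rceil$ and $J=\Theta(\sqrt{\Lambda/\log\Lambda})$, this is $O(J)$. ∎

## B RANDOM POLYNOMIAL ANALYSIS

### B.1 Proof of Theorem 2(a)

Put $\beta_j=\sigma_j\,n!/(n-j)!\le(nq)^j$ and $x=y-a$. Then
$$P(y)=\sum_{j<n}(-1)^j\xi_j\beta_jx^{n-j}.$$
This gives $\|P\|_1\le2\cdot2^n/(1-nq)\le3^n$.

For odd $j\le n-2$ we have $\beta_j^2\le(2/q)\beta_{j-1}\beta_{j+1}$. Since $\tau\sqrt{2/q}\le1/2$, the inequality of arithmetic and geometric means yields
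$$\xi_j\beta_j|x|^{-j}\le\tfrac14\big(\beta_{j-1}x^{-(j-1)}+\beta_{j+1}x^{-(j+1)}\big).$$
Summing, we obtain $P(y)/x^n\ge\frac12\sum_{j\text{ even}}\beta_jx^{-j}\ge\frac12$. ∎

### B.2 Measurements as polynomials

For part (b), fix the random seed. We may assume that there are exactly $n-1$ measurements $\ell_t$, and that they are linearly independent on polynomials of degree at most $n$, for every sequence of answers. Indeed, a dependent measurement has a known answer and can be replaced by an independent one.

Let $Q_t(x)=\ell_t\big((\,\cdot-x)^n\big)$. These polynomials have degree at most $n$. They are linearly independent, because the translates of $y^n$ span all polynomials of degree at most $n$. By (2), the answers are
$$o_t=\sum_{j<n}\sigma_j\,\xi_j\,Q_t^{(j)}(a). \tag{4}$$

Let $W_t$ be the Wronskian of $Q_1,\dots,Q_t$, with $W_0=1$. It is a nonzero polynomial of degree at most $n^2$, and it is determined by $o_1,\dots,o_{t-1}$.

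Put $d_i=16n^3\rho_i$. Call $x$ *$t$-regular* if, for each $i\le t$, it is at distance at least $d_i$ from every complex zero of $W_i$.

**Lemma 3.** Let $1\le t<n$, let $x$ be $t$-regular, and let $Q\in\operatorname{span}(Q_1,\dots,Q_t)$. If $\sigma_j|Q^{(j)}(x)|\le1$ for all $j<t$, then $\sigma_j|Q^{(j+1)}(x)|\le1/\rho_t$ for all $j<n$.

*Proof.* Define
$$\lambda_i=\frac{W_i'}{W_i}-\frac{W_{i-1}'}{W_{i-1}},\qquad \mathcal D_0=\mathrm{id},\qquad \mathcal D_i=(\partial-\lambda_i)\mathcal D_{i-1}.$$
The classical Frobenius factorization states that $\mathcal D_iQ=W(Q_1,\dots,Q_i,Q)/W_i$, where $W$ denotes the Wronskian. It follows by induction, since both sides are monic operators of order $i$ that annihilate $Q_1,\dots,Q_i$. In particular $\mathcal D_tQ=0$.

Each $\lambda_i$ is a sum of at most $2n^2$ terms $\pm1/(x-z)$ with $|x-z|\ge d_i$. With $K_i=2n^2/d_i=1/(8n\rho_i)$, this gives $|\lambda_i^{(k)}(x)|\le K_i^{k+1}$ for $k\le n$.

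For $0\le i\le t$ and $i\le j\le n$, put
$$M_{i,j}=\sigma_j\,(\mathcal D_iQ)^{(j-i)}(x),\qquad M_i=\max_j|M_{i,j}|.$$
For $i\ge1$ and $k\le j-i$ we have $\sigma_j/\sigma_{j-k-1}\le\rho_j\rho_i^k$. Leibniz's rule now yields
$$|M_{i,j}-M_{i-1,j}|\le\sum_{k=0}^{j-i}n^kK_i^{k+1}\rho_j\rho_i^k\,M_{i-1}\le\frac{\rho_j}{4n\rho_i}M_{i-1}.$$
It follows that $M_i\le(1+\frac1{4n})^iM_0\le2M_0$.

For $j\ge t$ we have $M_{t,j}=0$, so summing over $i\le t$ gives
$$|M_{0,j}|\le\frac{\rho_j}{2\rho_t}M_0.$$
With the hypothesis, this implies $M_0\le\max(1,M_0/2)$, that is, $M_0\le1$. Hence $|M_{0,j}|\le\rho_j/\rho_t$ for every $j\le n$, where for $j<t$ we use $\rho_j\ge\rho_t$. Finally, $\sigma_j|Q^{(j+1)}(x)|=|M_{0,j+1}|/\rho_{j+1}\le1/\rho_t$. ∎

### B.3 The root remains uncertain

Let $E_0$ be the event that $a\in[\frac14+\frac1n,\frac34-\frac1n]$ and that each $\xi_j$ is at distance at least $\tau/n^2$ from the ends of $B_j$. Then $\Pr(E_0^c)\le6/n$.

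Let $E_t$ be the event that $E_0$ holds and that, for each $i\le t$, the point $a$ is at distance at least $2d_i$ from the zeros of $W_i$. Put $h_t=\tau\rho_t/(4n^3)$.

**Lemma 4.** Let $0\le t<n$. Suppose $U\subset\mathbb R$ depends measurably on $o=(o_1,\dots,o_t)$ and has Lebesgue measure at most $\mu$. Then $\Pr(E_t,\ a\in U)\le\mu/h_t$.

*Proof.* For $t=0$, the density of $a$ is at most $2\le1/h_0$. Let $t\ge1$ and condition on $\xi_t,\dots,\xi_{n-1}$.

**The joint density.** Fixing $o$ fixes $Q_1,\dots,Q_t$. If $W_t(x)\ne0$, the first $t$ equations (4), with $a=x$, have a unique solution $\xi(x)=(\xi_0(x),\dots,\xi_{t-1}(x))$. On the set where $W_t(x)\ne0$, the pair $(a,o)$ has density
$$\pi(x,o)=\frac{2\cdot\mathbf 1\{x\in[\frac14,\frac34],\ \xi(x)\in B_0\times\dots\times B_{t-1}\}}{\tau^t\,\sigma_0\cdots\sigma_{t-1}\,|W_t(x)|}.$$
This is the usual affine change of variables, which remains valid for adaptive measurements. To see this, fix $a$. If the first measurement is constant in $(\xi_0,\dots,\xi_{t-1})$, then $W_t(a)=0$ and there is nothing to prove. Otherwise make it the first coordinate by a fixed affine map, condition on its value, and use induction on the number of variables.

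**Shifting the root.** Suppose $(x_0,o)$ belongs to $E_t$. Every $x$ with $|x-x_0|\le h_t$ is $t$-regular and lies in $[\frac14,\frac34]$. Differentiating (4) with $o$ fixed gives, for every $Q\in\operatorname{span}(Q_1,\dots,Q_t)$,
$$\sum_{j<t}\sigma_j\,\xi_j'(x)\,Q^{(j)}(x)=-\sum_{j<n}\sigma_j\,\xi_j(x)\,Q^{(j+1)}(x),$$
where $\xi_j(x)=\xi_j$ for $j\ge t$.

Given $x$ and $i<t$, choose $Q$ with $\sigma_jQ^{(j)}(x)=\mathbf 1\{j=i\}$ for $j<t$. This is possible because $W_t(x)\ne0$. Lemma 3 gives $|\xi_i'(x)|\le2n/\rho_t$ as long as $\xi(x)$ lies in its box. Over a distance $h_t$, each coordinate thus moves by at most $\tau/(2n^2)$, so $\xi(x)$ cannot leave the box.

On the same interval, $|W_t'/W_t|\le n^2/d_t$, so $|W_t(x)|\le2|W_t(x_0)|$. Consequently
$$\pi(x_0,o)\le\frac1{h_t}\int\pi(x,o)\,dx.$$
Integrating over the pairs $(x_0,o)$ in $E_t$ with $x_0\in U$ proves the claim. ∎

### B.4 Proof of Theorem 2(b)

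The real points within $2d_{t+1}$ of a zero of $W_{t+1}$ form a set of measure at most $4n^2d_{t+1}$. This set is determined by $o_1,\dots,o_t$. By Lemma 4,
$$\Pr(E_t\setminus E_{t+1})\le4n^2d_{t+1}/h_t=256\,n^{-6}.$$
Applying Lemma 4 to $U=(\hat a-q^n,\hat a+q^n)$ gives
$$\Pr(E_{n-1},\ |\hat a-a|<q^n)\le2q^n/h_{n-1}=8n^{-11}.$$
The total is at most $6/n+256n^{-5}+8n^{-11}\le7/n$. ∎

## C LEARNING HALFSPACES ANALYSIS

### C.1 Proof of Lemma 2

**Part (a).** The case $g=0$ is clear. For $t=1/g>0$, expanding the square gives
$$\gamma(x+m)\,b(gx)=e^{-t}\,\gamma(x-t/x+m).$$
We use the classical substitution $v=x-t/x$ (see Glasser, 1983). It maps each open half-line increasingly onto $\mathbb R$. Its inverse branches satisfy $x_++x_-=v$ and $x_+^2+x_-^2=v^2+2t$. Differentiating in $v$ gives $x_+'+x_-'=1$ and $x_+x_+'+x_-x_-'=v$. Therefore
$$\mathbb E\,b(gs)=e^{-t}\!\int\gamma(v+m)\,dv=e^{-t},\qquad \mathbb E[s\,b(gs)]=e^{-t}\!\int v\,\gamma(v+m)\,dv=-me^{-t}.$$

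**Part (b).** Let $X$ be a Brownian motion started at $-m$, so that $X_1$ has the law of $s$. Let $t_*$ be the first time $t<1$ with $X_t=m\sqrt{1-t}$, or $t_*=1$ if there is none. Put $V=\sqrt{1-t_*}$.

If $X_1>0$, then $t_*<1$. Given $t_*<1$ and $V$, the strong Markov property shows that $X_1\sim\mathcal N(mV,V^2)$, which is the law of $-Vs$. For bounded functions $A$ on $[0,\infty)$, define
$$\mathcal KA(x)=\mathbb E[A(Vx);\,t_*<1],\qquad \mathcal P_\pm A(x)=\mathbb E[A(x|s|);\,\pm s>0].$$
We have just shown that $\mathcal P_+=\mathcal P_-\mathcal K$. Taking $A=1$ gives $\Pr(t_*<1)=\Pr(s>0)/\Pr(s<0)<1$. Thus $\mathcal K$ preserves flatness and strictly contracts the supremum norm of every derivative.

For a flat function $\psi$, write $\psi_\pm(x)=\psi(\pm x)$ for $x\ge0$. For $g>0$,
$$\mathbb E\,\psi(gs)=\mathcal P_-(\mathcal K\psi_++\psi_-)(g),\qquad \mathbb E\,\psi(-gs)=\mathcal P_-(\psi_++\mathcal K\psi_-)(g).$$
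Define the flat function $\tilde b$ by
$$\tilde b_-=\sum_{i\ge0}\mathcal K^{2i}(\mathcal Kb_++b_-),\qquad \tilde b_+=-\mathcal K\tilde b_-.$$
The first expectation is then the same for $\tilde b$ as for $b$, and the second is zero. ∎

### C.2 Proof of Theorem 3

Let $n\in\{T+1,T+2\}$ be odd, and draw $P(y)=\sum_kp_ky^k$ from (2). Theorem 2(a) gives $p_0\le-4^{-n}/2$. We build a loss that depends affinely on $P$ and whose approximate critical points all reveal $a$.

**A term that is invisible on the ray.** Let $s'$ be an independent copy of $s$, and put
$$\omega(x)=\mathbb E\big[|s'|\,\mathbf 1\{xs'\le-\tfrac12\}\big].$$
For $g\ge0$,
$$\mathbb E[s\,\omega(gs)]=\mathbb E\big[s|s'|\,\mathbf 1\{gss'\le-\tfrac12\}\big]=0. \tag{5}$$
Indeed, $s$ and $s'$ have opposite signs on this event, so exchanging them negates the integrand.

Explicitly, $\omega(\pm x)=\int_{1/(2x)}^\infty v\,\gamma(v\mp m)\,dv$ for $x>0$, so $\omega$ is flat. Restricting the integrals for $\omega(-x)$ and $\omega(x)-\omega(-x)$ to $[\frac1{2x}+1,\frac1{2x}+2]$ gives
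$$\omega(-x)\ge c\,e^{-1/(4x^2)},\qquad \omega(x)-\omega(-x)\ge c\,e^{-1/(4x^2)}. \tag{6}$$

**The loss.** Let $\delta=c_03^{-n}$ for a small constant $c_0$, and put
$$\psi(x)=\omega(x)-\delta p_0-\delta\sum_{k\ge1}p_k\,b(x/k).$$
We have $\delta\|P\|_1\le c_0$ and $0\le b(x/k)\le e^{m^2}e^{-1/(4x^2)}$. By (6), if $c_0$ is small enough,
$$\psi(x)\ge\psi(-x)\ge\delta|p_0|\qquad(x\ge0). \tag{7}$$
Also $|\psi|,|\psi'|\le C$.

Fix a smooth $\theta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. With $\kappa=c_1/n^2$, define
$$\varphi(x)=\kappa\int_{-\infty}^x\theta(v/n^2)\,\psi(v)\,dv.$$
For a small constant $c_1$, this loss is nondecreasing and satisfies Assumption 2. It is affine in $P$, so one linear measurement of $P$ simulates one linear measurement of $\varphi$.

**Gradient on the line.** For $g\le0$, (7) gives
$$F'(g)=\int_0^\infty x\big[\varphi'(gx)\gamma(x+m)-\varphi'(-gx)\gamma(x-m)\big]dx\le-m\kappa\delta|p_0|.$$
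Here we used $\gamma(x-m)\ge\gamma(x+m)$ and $\int_0^\infty x[\gamma(x-m)-\gamma(x+m)]\,dx=m$.

For $g>0$, Lemma 2(a) and (5) give
$$F'(g)/\kappa=m\delta\,P(Y(g))+\mathcal E(g),\qquad \mathcal E(g)=\mathbb E\big[|s|\,\psi(gs)\,(1-\theta(gs/n^2))\big]\ge0.$$
If $Y(g)\le a$, then $g<4$. In that case $\mathcal E(g)\le C\,\mathbb E[|s|;\,s<-n^2/4]\le Ce^{-n^4/64}$.

Put $\epsilon_n=n^{-31n^2}$. These estimates and Theorem 2(a) show that, for large $n$,
$$|F'(g)|\ge\tfrac14m\kappa\delta\,q^{n^2}>2\epsilon_n\qquad\text{whenever }|Y(g)-a|\ge q^n. \tag{8}$$
This includes every $g\le0$.

**Gradient off the line.** Suppose $\|\nabla f(\mathbf w)\|\le\epsilon_n$. By (8), $\mathbf w\ne0$. Write $\mathbf w=r\mathbf v$ with $r>0$ and $\|\mathbf v\|=1$.

The component of $\mathbf z$ orthogonal to $\mathbf v$ is independent of $\mathbf z^\top\mathbf v$. The corresponding component of the gradient therefore has norm
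$$m\sqrt{1-v_1^2}\;\mathbb E\,\varphi'(\mathbf z^\top\mathbf w).$$
By (7), the expectation is at least $\kappa\delta|p_0|\Pr(s\ge0)\ge e^{-Cn}$. Hence $1-|v_1|\le e^{Cn}\epsilon_n^2$.

The component of the gradient along $\mathbf v$ is $\int x\,\varphi'(rx)\,\gamma(x+mv_1)\,dx$. Since $|\varphi'|\le1$, this is $C$-Lipschitz in $v_1\in[-1,1]$, uniformly in $r$. At $v_1=\pm1$ it equals $\pm F'(\pm r)$. One of $|F'(r)|$ and $|F'(-r)|$ is thus at most $\epsilon_n+Ce^{Cn}\epsilon_n^2\le2\epsilon_n$. By (8),
$$\big|Y(\|\mathbf w\|)-a\big|<q^n.$$

**Combined bound.** Apply Theorem 2(b) to $\hat a=Y(\|\hat{\mathbf w}\|)$. The output is $\epsilon_n$-critical with probability at most $7/n\le7/T$. Since $\epsilon_n\ge T^{-32T^2}$ for large $T$, the theorem follows. ∎

We also verify the last claim of Section 5.2. Along every ray, the radial derivative tends to a limit of at least $\kappa(\omega(+\infty)-c_0)\,\mathbb E\max(s,0)$. For small $c_0$, this exceeds $m\kappa c_0\ge\|\nabla f(0)\|$. The gradient norm therefore attains its minimum on each line through the origin.

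### C.3 Proof of Theorem 4

We use a resisting oracle in the sense of Nemirovski and Yudin (1983).

**Two reference objectives.** Let $\varphi_0(x)=\log(1+e^{\nu x})$ and $F_0(g)=\mathbb E\,\varphi_0(gs)$. The function $F_0$ is convex, and $F_0'(2)/\nu\to-m/2$ as $\nu\to0$. Fix $\nu>0$ so that $F_0'\le-c$ on $(-\infty,2]$.

The derivative $F_0'$ has a positive limit at $+\infty$, and $Y'>0$ on $(0,\infty)$. For a large constant $M$, the function $F_1=F_0+MY$ therefore satisfies $F_1'\ge c$ on $[1,\infty)$.

**The answers.** Fix $\delta=e^{-C_1T^2}$ for a large constant $C_1$. Maintain an interval, initially $[1,2]$. A query $g$ has type $0$ if it is at most the midpoint, and we then keep the right half. Otherwise it has type $1$, and we keep the left half. Answer a query of type $i$ with the value and derivative of $\frac12+\delta F_i$. By (1), this specifies the full oracle answer.

We may assume that exactly $T$ calls are made, and we treat the output as one more query. The final interval $[\alpha,\alpha']$ has length $2^{-T-1}$. Queries of type $0$ are at most $\alpha$, and those of type $1$ are at least $\alpha'$.

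**A consistent loss.** Let $\Delta=Y(\alpha')-Y(\alpha)\ge c2^{-T}$ and $n=2T+4$. Let $\chi$ be the distribution function of $Y(\alpha)$ plus the sum of $n+1$ independent uniform variables on $[0,\Delta/(n+1)]$. Then $\chi\in C^n$ equals $0$ up to $Y(\alpha)$ and equals $1$ from $Y(\alpha')$ on. It satisfies $|\chi^{(k)}|\le(2(n+1)/\Delta)^k$ for $k\le n$.

Let $P=\sum_kp_ky^k$ be the Hermite interpolant that matches the value and first derivative of $My\chi(y)$ at $0$ and at $Y(g)$ for each query $g$. There are at most $n$ conditions, and $p_0=0$.

In Newton's form of $P$, the coefficient of order $k$ is a divided difference. It is at most $\sup_{[0,1]}|(My\chi)^{(k)}|/k!$ in absolute value, however close the nodes are. The corresponding basis polynomial has $\|\cdot\|_1\le2^k$. Hence $\|P\|_1\le e^{CT^2}$, with $C$ independent of $C_1$.

For large $C_1$, the loss
$$\varphi(x)=\tfrac12+\delta\Big(\varphi_0(x)+\sum_{k\ge1}p_k\,\tilde b(x/k)\Big)$$
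thus satisfies Assumption 2. Lemma 2(b) gives $F=\frac12+\delta(F_0+P\circ Y)$, which agrees with every answer. On this loss the method makes the same queries and returns the same point, where $|F'|\ge c\delta$. ∎

### C.4 Proof of Corollary 1

Appendices A.2 and A.3 use only two properties of brackets: they contain a zero, and one call splits them. Intervals with a sign change have both properties. Taking $\eta=\epsilon$ gives the two upper bounds.

For the randomized lower bound, take $H=P/36^n$ with $P$ from (2). This function is admissible by Theorem 2(a). By Theorem 2(b), after $n-1$ evaluations the residual is at least $q^{n^2}/(2\cdot36^n)$ with probability at least $1-7/n$.

For the deterministic lower bound, run the halving rule of C.3 from $[0,1]$. Answer $-\delta$ to queries of type $0$ and $\delta$ to queries of type $1$. Let $\chi$ be the smoothed step of C.3 across the final interval. Interpolate $\delta(2\chi-1)$ at $0$, at $1$, at the queries and at the output. The same divided difference estimate bounds the interpolant by $\delta e^{CT^2}$ on $|t|\le12$. It is therefore admissible for $\delta=e^{-CT^2}$, and its residual at the output is $\delta$. ∎
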